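# Gaussian Process Surrogate Posteriors with Noise-Free Sensors: Consistency at Every Matérn Smoothness but One

Claude

*Autonomous unpublished manuscript*

**Abstract**

Parameter posteriors computed from a Gaussian process (GP) surrogate are known to be consistent at each fixed positive level of sensor noise. We ask whether consistency is uniform in that level, down to noise-free sensors. Consider a Matérn surrogate of a noisy simulator, with as many sensors as parameters and more than one posterior mode. If the sensors read derivatives of order $r\ge0$, we prove that uniform consistency holds for every admissible smoothness $\nu$ except $\nu=r+1$. At this value the mode weights have a random limit, and as simulations accumulate they almost surely approach every distribution on the modes infinitely often. We also find the limit for any number of sensors, and give a uniform consistency theorem for general kernels and linear functionals.

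## 1 Introduction

An expensive *black box* $f_*$ is often replaced by a GP trained on simulator runs before a parameter $\theta$ is inferred from a measurement $y$. The usual approximate likelihood adds the conditional variance of the GP to the sensor variance $\sigma^2$ [1–3]. Chen and Fisher [1] proved that the resulting posterior is consistent when both simulations and measurements are noisy linear functionals of $f_*$.

Their proof bounds the likelihood by a negative power of $\sigma$. With $\sigma$ fixed, the added GP variance is eventually negligible. Yet the reason for adding it is that the sensors may be more accurate than the surrogate. We therefore ask whether

$$\sup_{0\le\sigma\le1}\ \mathbb P\big(|\Pi_{n,\sigma}g-\Pi_\sigma g|>\eta\big)\to0\qquad\text{for all continuous } g \text{ and all }\eta>0. \tag{1}$$

Here $\Pi_\sigma g$ is the exact posterior expectation of $g$, and $\Pi_{n,\sigma}g$ is its approximation after $n$ runs.

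The answer is not monotone in the smoothness of the kernel. Take $f_*(x)=x^3/3$ on $[-2,2]$, simulated with unit noise at independent uniform points. Let a noise-free derivative sensor report $y=1$. Under a symmetric prior, $\theta=1$ and $\theta=-1$ each have posterior probability $1/2$. A Matérn surrogate recovers these probabilities for $\nu=3/2$ and for $\nu=5/2$. For $\nu=2$, its posterior probability of $\{\theta>0\}$ almost surely has every number in $[0,1]$ as a limit point. At any fixed $\sigma>0$, all three surrogates satisfy the hypotheses of [1].

Our main result, Theorem 3.2, gives the limit law behind this example. To our knowledge, neither question (1) nor the isolated exception has been studied before.

**Notation** We write $\phi_\Sigma$ for the centered Gaussian density with covariance $\Sigma$, $\hat f$ for the unitary Fourier transform, and $\mathcal H^m$ for Hausdorff measure. For $F:\mathbb R^d\to\mathbb R^N$, $\mathcal JF$ is the product of the $\min(N,d)$ singular values of the derivative $DF$. The $C^1$ norm is the largest sup-norm of a coordinate or one of its first partial derivatives. Constants $c,c'>0$ may change between lines.

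## 2 Basic problem formulation

**Exact model** Let $\Theta\subset\mathbb R^d$ be a bounded open box. The prior density $p$ is continuous, with compact support $S\subset\Theta$. The black box $f_*$ belongs to a reproducing kernel Hilbert space (RKHS) $H$, which is a direct sum if there are several black boxes. The $N$ sensors form a bounded linear map $L_\theta:H\to\mathbb R^N$, with response $F(\theta)=L_\theta f_*$. The measurement $y$ is fixed. For $\sigma>0$,

$$\Pi_\sigma(d\theta)\propto p(\theta)\,\phi_{\sigma^2I}(F(\theta)-y)\,d\theta .$$

A *root* is a solution of $F(\theta)=y$. Throughout we assume that $F\in C^1(\bar\Theta)$, that $\mathcal JF>0$ at every root, and that $p>0$ at some root. The noise-free posterior is

$$\Pi_0g=\frac{I_0(gp)}{I_0(p)},\qquad I_0(\varphi)=\int_{\{F=y\}}\frac{\varphi}{\mathcal JF}\,d\mathcal H^{\max(d-N,0)} .$$

It is the weak limit of $\Pi_\sigma$ as $\sigma\to0$. This is Laplace's method [4], and it is also the calculation of Appendix B.3 with no surrogate error. When $N\ge d$ there are finitely many roots. We call those with $p>0$ the *modes* $\theta_1,\dots,\theta_M$, and put $J_j=DF(\theta_j)$.

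**Approximate model** The dataset $D_n$ consists of outputs $\lambda_{ni}(f_*)+\epsilon_{ni}$. The queries $\lambda_{ni}\in H^*$ are deterministic, and the errors $\epsilon_{ni}\sim\mathcal N(0,\tau_{ni}^2)$ are independent, with $\tau_{ni}>0$. Let $f$ be the centered GP with RKHS $H$. Let $m_n(\theta)$ and $K_n(\theta)$ be the mean and covariance of $L_\theta f$ given $D_n$. As in [1],

$$\Pi_{n,\sigma}(d\theta)\propto p(\theta)\,l_n(\theta)\,d\theta,\qquad l_n(\theta)=\phi_{K_n(\theta)+\sigma^2I}(m_n(\theta)-y).$$

This is defined at $\sigma=0$ whenever $K_n$ is positive definite on $S$. We decompose $m_n=F+b_n+e_n$, where $b_n$ is deterministic and $e_n$ is a centered Gaussian field with covariance $V_n(\theta,\theta')$.

**Uniform consistency problem** We call the surrogate *uniformly consistent* if (1) holds, with probability taken over the simulator noise. Since $\Pi_{n,0}$ and $\Pi_0$ are mutually singular, no bound in Hellinger distance or KL-divergence between them can establish this property.

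## 3 Results

We first give a sufficient condition for general kernels, and then the full answer for Matérn kernels. Proofs are in Appendix B.

**Assumption 3.1.** *The map $\theta\mapsto L_\theta$ has Hölder continuous first derivatives on $\bar\Theta$, in operator norm.*

Let $\varepsilon_n^2$ be the largest conditional variance of a coordinate of $L_\theta f$ or $\partial_iL_\theta f$, over $\theta\in\bar\Theta$ and $i\le d$. Let $\delta_n$ be the smallest eigenvalue of $K_n(\theta)$ over $\theta\in S$.

**Theorem 3.1.** *Let $N\le d$ and let Assumption 3.1 hold. If $\delta_n>0$ and $\varepsilon_n^2\log(2+1/\delta_n)\to0$, then the surrogate is uniformly consistent.*

The assumptions of [1], with compactness, already give $\varepsilon_n\to0$. If there are $O(n)$ queries with $\|\lambda_{ni}\|/\tau_{ni}$ bounded, and each $L_\theta$ is onto, then $\delta_n\ge c/n$. In that case the logarithmic rate $\varepsilon_n^2\log n\to0$ suffices.

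Now consider $C$ black boxes on $\mathbb R^d$ and a Matérn kernel $k$ of smoothness $\nu$. Put $\beta=\nu+d/2$ and normalize $k$ so that

$$\|f\|_H^2=\int(\ell^{-2}+|\xi|^2)^\beta|\hat f(\xi)|^2d\xi,\qquad f:\mathbb R^d\to\mathbb R^C .$$

We allow the amplitude of the prior to vary with $n$.

**Assumption 3.2.** *The components of $f$ have independent priors $\mathcal{GP}(0,\alpha_nk)$, with $\inf\alpha_n>0$. The sensors are $L_\theta f=P(\partial)f(\theta)$. Here $P$ is an $N\times C$ matrix of real homogeneous polynomials of degree $r<\nu$, with rows linearly independent over $\mathbb R$. The scales*

$$h_n=(n\alpha_n)^{-1/(2\beta)},\qquad s_n=(nh_n^{d+2r})^{-1/2}$$

*satisfy $s_n\to0$.*

Examples are value sensors ($P=I$, $r=0$), gradient sensors and directional derivatives. For a fixed kernel, meaning constant $\alpha_n=\alpha$, we have $s_n=\sqrt\alpha\,h_n^{\nu-r}\to0$.

**Assumption 3.3.** *Run $i\le n$ returns the components of $f_*(x_{ni})$ with independent errors of variance $\tau_{ni}^2$. There is a continuous $\rho:\Theta\to(0,\infty)$ such that, whenever $\vartheta_n\to\theta\in\Theta$ and $\psi\in C_c(\mathbb R^d)$,*

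$$\frac1{nh_n^d}\sum_i\tau_{ni}^{-2}\,\psi\Big(\frac{x_{ni}-\vartheta_n}{h_n}\Big)\to\rho(\theta)\int\psi .$$

With constant noise variance, this holds for regular grids. It holds almost surely for independent points whose density is continuous and positive on $\Theta$, provided $nh_n^d/\log n\to\infty$. That is the usual locally uniform consistency of kernel density estimates, and the proviso is automatic for a fixed kernel. For random points, our results apply conditionally on the design.

Define

$$K_\theta=\int\frac{P(\xi)P(\xi)^T}{|\xi|^{2\beta}+\rho(\theta)}\frac{d\xi}{(2\pi)^d},\qquad V_\theta(t)=\int\frac{\rho(\theta)P(\xi)P(\xi)^T\cos(\xi\cdot t)}{(|\xi|^{2\beta}+\rho(\theta))^2}\frac{d\xi}{(2\pi)^d}.$$

Both $K_\theta$ and $V_\theta(0)$ are positive definite. The next proposition says that the surrogate error has size $s_n$ and correlation length $h_n$.

**Proposition 3.1.** *Let Assumptions 3.2 and 3.3 hold, and let $\vartheta_n\to\theta$ and $\vartheta_n'\to\theta'$ in $\Theta$. Put $t_n=(\vartheta_n'-\vartheta_n)/h_n$. Then $K_n(\vartheta_n)/s_n^2\to K_\theta$, $b_n(\vartheta_n)/s_n\to0$, and*

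$$V_n(\vartheta_n,\vartheta_n')/s_n^2\to\begin{cases}V_\theta(t)&\text{if }t_n\to t,\\0&\text{if }|t_n|\to\infty.\end{cases}$$

We call the datasets *nested* if $D_n$ consists of the first $n$ runs of one infinite sequence.

**Theorem 3.2.** *Let Assumptions 3.2 and 3.3 hold. Suppose $0\le\sigma_n\to0$, $\sigma_n/s_n\to\kappa\in[0,\infty]$ and $s_n/h_n\to\gamma\in[0,\infty]$.*

*(a) If $N<d$ or $\kappa=\infty$, then $\Pi_{n,\sigma_n}g\xrightarrow{p}\Pi_0g$ for every continuous $g$.*

*(b) If $N\ge d$ and $\kappa<\infty$, then, jointly for any finite set of continuous $g$,*

$$\Pi_{n,\sigma_n}g\xrightarrow{d}\frac{\sum_jp(\theta_j)W_j\,g(\theta_j)}{\sum_jp(\theta_j)W_j},\qquad W_j=\begin{cases}\displaystyle\int_{\mathbb R^d}\phi_{\Sigma_j}\big(J_jt+G_j(\gamma t)\big)\,dt,&\gamma<\infty,\\[3mm] \displaystyle\int_{\mathbb R^d}\phi_{\Sigma_j+V_{\theta_j}(0)}(J_jt)\,dt,&\gamma=\infty.\end{cases} \tag{2}$$

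*Here $\Sigma_j=K_{\theta_j}+\kappa^2I$, and the $G_j$ are independent centered stationary Gaussian fields with covariances $V_{\theta_j}$.*

*(c) If $0<\gamma<\infty$ in (b), the law of the limiting mode probabilities has the whole simplex as its support. If the datasets are also nested, then almost surely every probability distribution on the modes is a weak limit point of $(\Pi_{n,\sigma_n})_n$.*

**Corollary 3.1.** *Let Assumptions 3.2 and 3.3 hold with a fixed kernel. Then uniform consistency is characterized as follows.*

| Sensors and modes | Uniformly consistent |
|---|---|
| $N<d$; or $N\ge d$ and $M=1$ | always |
| $N=d$, $M\ge2$ | if and only if $\nu\ne r+1$ |
| $N>d$, $M\ge2$, value sensors | if and only if $\nu<1$ and $\rho(\theta_1)=\dots=\rho(\theta_M)$ |

The middle row has a simple interpretation. Around each mode, the approximate posterior occupies a window of width $s_n$. If $s_n\ll h_n$, the surrogate error is constant across the window, so it moves the mode without changing its mass. If $s_n\gg h_n$, the window contains many nearly independent errors, which average out. When $s_n\asymp h_n$, neither mechanism operates.

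## 4 Extended model

Different black boxes are often given different kernels, as in [1, Section 4]. Consider $d$ black boxes with sensors $L_\theta f=(f_1(\theta),\dots,f_d(\theta))$. Component $a$ has a fixed Matérn kernel of smoothness $\nu_a>0$ and its own independent set of $n$ runs. Each set satisfies Assumption 3.3 at its own scale.

**Theorem 4.1.** *If $M\ge2$, the extended model is uniformly consistent if and only if $\min_a\nu_a\ne1$. If $\min_a\nu_a=1$, the conclusions of Theorem 3.2(c) hold for $\Pi_{n,0}$.*

For example, in dimension two the pair $(\nu_1,\nu_2)=(1,5/2)$ fails and the pair $(1,1/2)$ succeeds. Making the second surrogate less accurate repairs the error caused by the first.

## 5 Some comments on the results

The exception concerns kernels in actual use. For value sensors it is $\nu=1$, Whittle's classical covariance for the plane [5]. It can also be reached from any $\nu>r+1$, since the amplitude $\alpha_n=n^{2(\nu-r-1)/(d+2r+2)}$ gives $\gamma=1$. Theorem 3.2(a) supplies a remedy. Adding a further variance $\eta_n^2$ to the likelihood, with $s_n\ll\eta_n\to0$, gives uniform consistency in every row of Corollary 3.1.

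Theorem 3.1 needs some lower bound on $K_n$. Take $d=N=1$, a value sensor, $\nu>1$ and $M\ge2$. Add one exact run at the mode $\theta_1$, which the assumptions of [1] permit. For fixed $n$ we then have $K_n(\theta)\asymp(\theta-\theta_1)^2$ and $|m_n(\theta)-y|\le c|\theta-\theta_1|$. At $\sigma=0$ the likelihood is at least $c'/|\theta-\theta_1|$, which is not integrable. By Fatou's lemma, $\Pi_{n,\sigma}$ collapses onto $\theta_1$ as $\sigma\to0$.

The closest earlier results keep the sensor noise fixed. Besides [1], they include the Hellinger bounds of Stuart and Teckentrup [2], Lie *et al.* [6] and Helin *et al.* [3], and the recent extension to generalized posteriors by Reimann *et al.* [7]. Roberts *et al.* [8] show that the posterior studied here can differ markedly from a cut posterior when the surrogate variance is uneven. In our opening example the variance is asymptotically the same at both modes.

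Several ideas in the proofs have precedents. Proposition 3.1 is a version of Silverman's equivalent kernel [9], obtained by Mosco's method of variational convergence [10]. Theorem 3.1 uses the coarea derivation of the weighted Kac–Rice formula [11, 12]. The averaging for rough kernels parallels the existence of local times for rough fields [13]. Plug-in estimation of integrals over level sets is studied by Qiao [14]. For $d=r=1$, our critical scale $h_n\asymp n^{-1/5}$ is the one at which a kernel density estimate has a random number of modes [15]. At smaller bandwidths that count diverges, whereas the posterior weights become correct again.

We have not treated adaptive designs, estimated hyperparameters or degenerate roots. The Matérn results assume that the simulator returns function values, while Theorem 3.1 allows arbitrary linear queries.

## A Background on GP conditioning

Take $\alpha_n=1$ outside the Matérn setting. Define

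$$Q_n^D(u,v)=\sum_i\tau_{ni}^{-2}\lambda_{ni}(u)\lambda_{ni}(v),\qquad Q_n(u,v)=\alpha_n^{-1}\langle u,v\rangle_H+Q_n^D(u,v).$$

We abbreviate $Q_n(u,u)$ to $Q_n(u)$, and likewise for other forms. For $L\in H^*$, let $w_L$ solve $Q_n(w_L,\cdot)=L$. The Gaussian conditioning formulas read

$$\operatorname{Var}[Lf\mid D_n]=Q_n(w_L),\qquad \mathbb E[Lf\mid D_n]=Lf_*-\alpha_n^{-1}\langle w_L,f_*\rangle_H+\sum_i\tau_{ni}^{-2}\lambda_{ni}(w_L)\epsilon_{ni}. \tag{3}$$

Hence the bias is at most $\alpha_n^{-1/2}\|f_*\|_H$ conditional standard deviations. The noise terms have covariance $Q_n^D(w_L,w_{L'})$. As a quadratic form in $L$, this is at most the conditional covariance.

We use two standard facts [16].

*Dudley's bound.* Suppose a centered Gaussian field on a box has standard deviations at most $\varepsilon$, and its increments have standard deviations at most $c|\theta-\theta'|^a$ for some $a>0$. Then it has a continuous version whose expected sup-norm is at most $c'\varepsilon\sqrt{\log(2+1/\varepsilon)}$.

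*The Cameron–Martin theorem.* Shifting a Gaussian field by an element of its RKHS gives an equivalent law.

## B Proofs

**Observation B.1.** *Suppose $K_n\to0$ on $S$. Then uniform consistency holds if and only if $\Pi_{n,\sigma_n}g\xrightarrow p\Pi_0g$ for all continuous $g$ and all sequences $0\le\sigma_n\to0$.*

*Proof.* By compactness, (1) can be tested along subsequences on which $\sigma_n\to\sigma\in[0,1]$. Along these, $\Pi_{\sigma_n}g\to\Pi_\sigma g$. If $\sigma>0$, the likelihoods are bounded, and (3) gives $m_n(\theta)\xrightarrow pF(\theta)$. Bounded convergence yields $\mathbb E\int p\,|l_n-\phi_{\sigma^2I}(F-y)|\to0$. Only the case $\sigma=0$ remains. ∎

Below, $\sigma_n\to0$ and $I_n(\varphi)=\int\varphi\,l_n\,d\theta$, where $\varphi$ is continuous and supported in $S$. Thus $\Pi_{n,\sigma_n}g=I_n(gp)/I_n(p)$.

### B.1 Proof of Theorem 3.1

*Overview:* It suffices to show $I_n(\varphi)\xrightarrow pI_0(\varphi)$ for $\varphi\ge0$. We express a truncated version of $I_n(\varphi)$ as an expected level-set integral, and then remove the truncation. All norms of fields in this proof are $C^1(\bar\Theta)$ norms.

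**Step 1.** By Appendix A, $\|b_n\|\le\varepsilon_n\|f_*\|_H$. Dudley's bound, applied to $e_n$ and its derivatives, gives $\mathbb E\|e_n\|\to0$. By passing to almost surely convergent subsequences, we may treat $m_n$ as deterministic with $\|m_n-F\|\to0$.

Let $Z_n$ be a centered Gaussian field with the conditional covariance of $\theta\mapsto L_\theta f$, plus an independent $\mathcal N(0,\sigma_n^2I)$ vector that is constant in $\theta$. Dudley's bound shows that $Z_n$ has a $C^1$ version with $\mathbb E\|Z_n\|\to0$. Put $X_n=m_n+Z_n$ and $\Sigma_n=K_n+\sigma_n^2I$. Then $l_n(\theta)$ is the density of $X_n(\theta)$ at $y$.

**Step 2.** Define $\Gamma(u)=\int_{\{u=y\}}(\varphi/\mathcal Ju)\,d\mathcal H^{d-N}$. We claim that $\Gamma$ is continuous on a $C^1$ neighborhood of $F$.

Near each root, split $\theta=(\theta',\theta'')$ so that $\partial_{\theta'}F$ is invertible. For all $u$ close to $F$, the map $\theta\mapsto(u(\theta),\theta'')$ is a diffeomorphism on a fixed small ball, with inverse $\Psi_u$ depending continuously on $u$. If $\varphi$ is supported in that ball, then

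$$\Gamma(u)=\int\frac{\varphi}{|\det\partial_{\theta'}u|}\big(\Psi_u(y,v)\big)\,dv,$$

which is continuous in $u$. A partition of unity proves the claim.

Choose $\eta>0$ so that on $\{\|u-F\|\le5\eta\}$, the map $\Gamma$ is bounded and continuous and $\mathcal Ju>0$ on $S\cap\{u=y\}$. Let $\chi:C^1\to[0,1]$ be continuous, equal to $1$ within distance $3\eta$ of $F$ and to $0$ beyond distance $4\eta$.

**Step 3.** Given $X_n(\theta)=z$, the field $X_n$ has the law of $m_n+a_{\theta,z}+Z_n^\theta$, where

$$a_{\theta,z}=\operatorname{Cov}[Z_n(\cdot),Z_n(\theta)]\,\Sigma_n(\theta)^{-1}(z-m_n(\theta)),\qquad Z_n^\theta=Z_n-\mathbb E[Z_n\mid Z_n(\theta)].$$

Put $\chi_n(\theta,z)=\mathbb E\chi(m_n+a_{\theta,z}+Z_n^\theta)$. For continuous $\psi$ supported within $\eta$ of $y$, the coarea formula gives

$$\chi(X_n)\int\varphi(\theta)\psi(X_n(\theta))\,d\theta=\int\psi(z)\,\chi(X_n)\Gamma(X_n+y-z)\,dz .$$

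Taking expectations shows that, for almost every $z$ near $y$,

$$\int\varphi(\theta)\,\phi_{\Sigma_n(\theta)}(z-m_n(\theta))\,\chi_n(\theta,z)\,d\theta=\mathbb E\big[\chi(X_n)\Gamma(X_n+y-z)\big].$$

Both sides are continuous in $z$ by bounded convergence, so the identity holds at $z=y$. Therefore

$$\int\varphi(\theta)\,l_n(\theta)\,\chi_n(\theta,y)\,d\theta\to\Gamma(F)=I_0(\varphi). \tag{4}$$

**Step 4.** Put $\bar\varepsilon_n^2=\varepsilon_n^2+\sigma_n^2$ and $\bar\delta_n=\delta_n+\sigma_n^2$. Since $\sigma^2\log(2+\sigma^{-2})\to0$ as $\sigma\to0$, we have $\bar\varepsilon_n^2\log(2+1/\bar\delta_n)\to0$.

Let $R(\theta)=|\Sigma_n(\theta)^{-1/2}(y-m_n(\theta))|$. Cauchy–Schwarz gives $\|a_{\theta,y}\|\le\bar\varepsilon_nR(\theta)$. Since $Z_n^\theta$ is independent of $Z_n(\theta)$, Jensen's inequality gives $\mathbb E\|Z_n^\theta\|\le\mathbb E\|Z_n\|$.

Take $n$ so large that $\|m_n-F\|\le\eta$. Where $R(\theta)\le\eta/\bar\varepsilon_n$, Markov's inequality gives

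$$1\ge\chi_n(\theta,y)\ge1-\mathbb E\|Z_n\|/\eta\to1 .$$

On the rest of $S$,

$$l_n(\theta)\le\bar\delta_n^{-N/2}\exp\big(-\eta^2/(2\bar\varepsilon_n^2)\big)\to0 .$$

Both bounds are uniform in $\theta$, so $\chi_n$ can be removed from (4). ∎

### B.2 Proof of Proposition 3.1

*Overview:* We rescale $Q_n$ around $\vartheta_n$ and approximate its representers, in energy norm, by fixed compactly supported functions. All the limits follow from that approximation.

**Step 1.** Put

$$T_nv=(nh_n^d)^{-1/2}\,v\Big(\frac{\cdot-\vartheta_n}{h_n}\Big),\qquad \mu_n=\frac1{nh_n^d}\sum_i\tau_{ni}^{-2}\delta_{(x_{ni}-\vartheta_n)/h_n}.$$

Since $n\alpha_nh_n^{2\beta}=1$,

$$q_n(v):=Q_n(T_nv)=\int(h_n^2\ell^{-2}+|\xi|^2)^\beta|\hat v|^2d\xi+\int|v|^2d\mu_n .$$

Write $\rho=\rho(\theta)$ and $q(v)=\int(|\xi|^{2\beta}+\rho)|\hat v|^2d\xi$. By Assumption 3.3, $q_n(\psi)\to q(\psi)$ for $\psi\in C_c^\infty$.

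Fix $z\in\mathbb R^N$ and let $\Lambda v=z^TP(\partial)v(0)$. Let $u_n$ and $u$ represent $\Lambda$ in the inner products $q_n$ and $q$. By homogeneity of $P$, the function $T_nu_n$ represents $s_n^{-1}z^TL_{\vartheta_n}$ in $Q_n$. Also

$$\hat u(\xi)=(2\pi)^{-d/2}\frac{P(-i\xi)^Tz}{|\xi|^{2\beta}+\rho},\qquad q(u)=z^TK_\theta z .$$

**Step 2.** We show that any sequence with $q_n(v_n)\le1$ has a subsequence converging in $C^r_{\rm loc}$ to some $v$ with $q(v)\le1$.

Split $v_n=v_n^++v_n^-$ into the frequencies $|\xi|>1$ and $|\xi|\le1$. The functions $v_n^+$ are bounded in the Sobolev space $H^\beta$. Since $\nu>r$, they are uniformly bounded and precompact in $C^r_{\rm loc}$. By Cauchy–Schwarz, the derivatives of $v_n^-$ of order $\lceil\beta\rceil$ are uniformly bounded.

Let $\pi_n$ be the Taylor polynomial of $v_n^-$ at $0$ of degree $\lceil\beta\rceil-1\ge r$. Then $v_n-\pi_n$ is precompact in $C^r_{\rm loc}$ and bounded by a fixed polynomial. Fix a nonzero $\chi\in C_c$ with $0\le\chi\le1$. The quantities

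$$\int\chi|\pi_n|^2d\mu_n\le2+2\int\chi|v_n-\pi_n|^2d\mu_n$$

are bounded. On the finite-dimensional space containing the $\pi_n$, the forms $\int\chi|\pi|^2d\mu_n$ converge to a positive definite form. So the $\pi_n$ are bounded.

Along a subsequence, $v_n$ therefore converges to some $v$, both in $C^r_{\rm loc}$ and as tempered distributions. Assumption 3.3 gives $\rho\int|v|^2\le\liminf\int|v_n|^2d\mu_n$, so $v\in L^2$. Testing $|\xi|^\beta\hat v_n$ against $C_c^\infty(\mathbb R^d\setminus\{0\})$ gives $\int|\xi|^{2\beta}|\hat v|^2\le\liminf\int|\xi|^{2\beta}|\hat v_n|^2$. Adding these inequalities proves $q(v)\le1$.

**Step 3.** Apply Step 2 to any subsequence of $v_n=u_n/q_n(u_n)^{1/2}$. Along a further subsequence,

$$q_n(u_n)^{1/2}=\Lambda v_n\to\Lambda v\le q(u)^{1/2}.$$

So $\limsup q_n(u_n)\le q(u)$. Expanding $q_n(u_n-\psi)=q_n(u_n)-2\Lambda\psi+q_n(\psi)$ now gives

$$\limsup_n q_n(u_n-\psi)\le q(u-\psi),\qquad\psi\in C_c^\infty. \tag{5}$$

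By density, the right side can be made arbitrarily small.

**Step 4.** For the variance, (3) and (5) give $z^TK_n(\vartheta_n)z/s_n^2=q_n(u_n)\to q(u)$.

For the bias, (3) gives

$$\frac{|z^Tb_n(\vartheta_n)|}{s_n}\le\alpha_n^{-1/2}\Big(\|f_*\|_H\,q_n(u_n-\psi)^{1/2}+|\langle\alpha_n^{-1/2}T_n\psi,f_*\rangle_H|\Big).$$

The functions $\alpha_n^{-1/2}T_n\psi=h_n^\nu\psi((\cdot-\vartheta_n)/h_n)$ are bounded in $H$ and tend to zero in $L^2$. They therefore tend to zero weakly in $H$. With (5), this proves the bias limit.

For the noise covariance, use primes for the objects built from $\vartheta_n'$ and $z'$. Then

$$z^TV_n(\vartheta_n,\vartheta_n')z'/s_n^2=Q_n^D(T_nu_n,T_n'u_n').$$

Since $Q_n^D\le Q_n$, (5) lets us replace $u_n,u_n'$ by test functions $\psi,\psi'$ with arbitrarily small limiting error. The resulting expression is $\int\psi(x)\cdot\psi'(x-t_n)\,d\mu_n(x)$. It is eventually zero if $|t_n|\to\infty$. If $t_n\to t$, it tends to $\rho\int\psi(x)\cdot\psi'(x-t)\,dx$. In that case $\theta'=\theta$, and letting $\psi\to u$, $\psi'\to u'$ gives $z^TV_\theta(t)z'$ by Plancherel's theorem. ∎

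### B.3 Proof of Theorem 3.2

**Lemma B.1.** *Let $Y_n$ and $Y$ be uniformly bounded, jointly measurable random functions on a finite disjoint union of copies of $\mathbb R^d$. Suppose $\mathbb E|Y_n|$ and $\mathbb E|Y|$ have a common integrable bound. Suppose also that $\mathbb E\prod_{i\le m}Y_n(t_i)\to\mathbb E\prod_{i\le m}Y(t_i)$ for every $m$ and almost every $(t_1,\dots,t_m)$. Then $\int Y_n\xrightarrow d\int Y$.*

*Proof.* Over a bounded region, the integrals are uniformly bounded, and all their moments converge by dominated convergence. So they converge in distribution. The integrals over the complement of a large region are uniformly small in $L^1$. ∎

*Overview:* Steps 1–3 prove (a) and (b) by rescaling around the roots. Steps 4 and 5 prove (c).

**Step 1.** If $\kappa<\infty$, put $\omega_n=s_n$ and $\Sigma_\theta=K_\theta+\kappa^2I$. If $\kappa=\infty$, put $\omega_n=\sigma_n$ and $\Sigma_\theta=I$, and read $V_\theta$ and $G_j$ as zero. Define

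$$Y_n(\theta)=\omega_n^Nl_n(\theta)=\phi_{(K_n(\theta)+\sigma_n^2I)/\omega_n^2}\Big(\frac{F(\theta)-y+b_n(\theta)+e_n(\theta)}{\omega_n}\Big).$$

By Proposition 3.1 and compactness, the covariance in this formula converges to $\Sigma_\theta$ uniformly on $S$. Likewise $b_n/\omega_n\to0$ and $V_n(\theta,\theta)/\omega_n^2\to V_\theta(0)$ uniformly. Gaussian convolution then gives, for large $n$ and $\theta\in S$,

$$Y_n(\theta)\le c,\qquad\mathbb EY_n(\theta)\le c\exp\big(-c'|F(\theta)-y|^2/\omega_n^2\big). \tag{6}$$

So the complement of any neighborhood of the roots contributes less than any power of $\omega_n$ to $I_n(\varphi)$, in $L^1$. Moreover, $Y_n$ is bounded and depends continuously on $e_n/\omega_n$. Convergence of the Gaussian covariances therefore implies convergence of the product moments used below.

**Step 2.** Let $N<d$. By a partition of unity, we may assume $\varphi$ is supported in a $C^1$ chart $\theta=\Psi(z,v)$ with $F(\Psi(z,v))=y+z$. Put $\tilde\varphi=(\varphi\circ\Psi)|\det D\Psi|$, extended by zero. Then

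$$I_n(\varphi)=\iint\tilde\varphi(\omega_nt,v)\,Y_n(\Psi(\omega_nt,v))\,dt\,dv .$$

Points with distinct $v$ stay a positive distance apart. By Proposition 3.1, their rescaled errors are asymptotically independent. The product moments thus converge almost everywhere to those of the deterministic function $\tilde\varphi(0,v)\phi_{\Sigma_\theta+V_\theta(0)}(t)$, where $\theta=\Psi(0,v)$. By (6) and Lemma B.1,

$$I_n(\varphi)\xrightarrow p\int\tilde\varphi(0,v)\,dv=I_0(\varphi).$$

**Step 3.** Let $N\ge d$ and $\varphi=gp$. On a small ball about any root, $|F-y|$ is at least a constant times the distance to that root. The ball about $\theta_j$ contributes

$$\int\varphi(\theta_j+\omega_nt)\,Y_n(\theta_j+\omega_nt)\,dt$$

to $\omega_n^{N-d}I_n(\varphi)$, where the integral is over the rescaled ball. By (6), the expected absolute value of the integrand is at most $ce^{-c'|t|^2}$. The same bound shows that roots with $p=0$ contribute nothing in the limit. Also $(F(\theta_j+\omega_nt)-y)/\omega_n\to J_jt$.

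Proposition 3.1 leaves three cases for the fields $t\mapsto e_n(\theta_j+\omega_nt)/\omega_n$.

- If $\kappa,\gamma<\infty$, their joint finite-dimensional laws converge to those of the independent fields $G_j(\gamma t)$.
- If $\kappa<\infty$ and $\gamma=\infty$, their values at distinct pairs $(j,t)$ become independent, with covariances $V_{\theta_j}(0)$. The product moments of $Y_n$ converge almost everywhere to those of $\phi_{\Sigma_j+V_{\theta_j}(0)}(J_jt)$.
- If $\kappa=\infty$, they tend to zero in probability.

Lemma B.1 gives

$$\omega_n^{N-d}I_n(gp)\xrightarrow d\sum_jg(\theta_j)p(\theta_j)W_j .$$

In the first two cases $W_j$ is as in (2). In the third, $W_j=\int\phi_I(J_jt)\,dt=(2\pi)^{-(N-d)/2}/\mathcal JF(\theta_j)$. Each $W_j$ is positive and has finite mean. Both sides are linear in $g$, so the convergence is joint over finitely many $g$. Dividing by the case $g=1$ completes (a) and (b).

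**Step 4.** Let $0<\gamma<\infty$ and drop the index $j$. We show that the support of $W=W(G)$ contains a half-line. The idea is to shift $G$ so that it cancels $Jt$ on a large ball.

Write $G=P(\partial)U$, where $U$ has independent stationary components with spectral density proportional to $(|\xi|^{2\beta}+\rho)^{-2}$. The field $U$ has $C^r$ paths. Its RKHS is $H^{2\beta}$, which contains $C_c^\infty$.

The matrices $D(P(\partial)v)(0)$, for smooth $v$, form a finite-dimensional linear space. Mollify $f_*$ and translate the mode to the origin. Since $F$ is $C^1$, this shows that $J$ is a limit of such matrices, and hence is one of them. Keeping the Taylor terms of degree $r+1$ gives a polynomial $v$ with $P(\partial)v(x)=Jx$.

After applying a cutoff, we obtain for each integer $R$ a function $\psi_R\in P(\partial)C_c^\infty$ with $\psi_R(\gamma t)=-Jt$ for $|t|\le R$. By the Cameron–Martin theorem, almost surely $W(G+b\psi_R)$ lies in the support of $W$ for all $R$ and all rational $b$. Since $\psi_R$ has compact support, this quantity is continuous in $b$. The support of $W$ therefore contains the interval between $W(G)$ and $W(G+\psi_R)$. Furthermore,

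$$W(G+\psi_R)\ge\int_{|t|\le R}\phi_\Sigma(G(\gamma t))\,dt\to\infty\quad\text{almost surely.}$$

To see the divergence, let $\zeta_1,\zeta_2,\dots$ be the integrals of $\phi_\Sigma(G(\gamma t))$ over disjoint unit cubes. They are positive and identically distributed. Hence $\mathbb P(\zeta_i\to0)\le\mathbb P(\zeta_1<\eta)$ for every $\eta>0$, so this probability is zero.

The $W_j$ are independent, so their joint support contains $[w,\infty)^M$ for some $w$. After weighting by $p(\theta_j)$ and normalizing, this set covers the interior of the simplex.

**Step 5.** Suppose the data are nested, and fix a run $i$. In the notation of Appendix B.2,

$$|T_nu_n(x_i)|\le(nh_n^d)^{-1/2}\|\psi\|_\infty+\tau_i\,q_n(u_n-\psi)^{1/2}.$$

Since $nh_n^d\to\infty$, (5) shows that the coefficient of $\epsilon_i$ in $e_n(\vartheta_n)$ is $o(s_n)$.

Condition on the $\sigma$-field $\mathcal F_m$ of the first $m$ runs, and move their noise terms from $e_n$ to $b_n$. All the limits in Proposition 3.1 are unchanged. Steps 1 and 3 therefore give the same limit law (2) conditionally on $\mathcal F_m$.

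Fix a rational probability vector $(\pi_j)$ and a small rational $\eta>0$. Let $g_j:\bar\Theta\to[0,1]$ be continuous, equal to $1$ at $\theta_j$ and supported within $\eta$ of it. Let $E_n$ be the event that $|\Pi_{n,\sigma_n}g_j-\pi_j|<\eta$ for all $j$. By Step 4, the portmanteau theorem and Fatou's lemma,

$$\mathbb P(E_n\text{ infinitely often}\mid\mathcal F_m)\ge\liminf_n\mathbb P(E_n\mid\mathcal F_m)\ge c>0,$$

where $c$ does not depend on $m$. By Lévy's zero–one law, the left side converges almost surely to the indicator of the event as $m\to\infty$. So the event has probability one. Intersecting over the countably many choices of $(\pi_j)$ and $\eta$ proves (c). ∎

### B.4 Proof of Corollary 3.1

By Observation B.1 and passage to subsequences, it suffices to examine the limits in Theorem 3.2. For a fixed kernel, $s_n/h_n=\sqrt\alpha\,h_n^{\nu-r-1}$. Thus $\gamma=0$ if $\nu>r+1$, $\gamma=\sqrt\alpha$ if $\nu=r+1$, and $\gamma=\infty$ if $\nu<r+1$.

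The first row is immediate. In the other rows, part (c) with $\sigma_n=0$ rules out $\nu=r+1$.

If $N=d$ and $\gamma\in\{0,\infty\}$, a linear change of variables in (2) gives $W_j=1/|\det J_j|$. These are the weights of $\Pi_0$.

Let $N>d$ and $P=I$, so that each $\Sigma_j$ is scalar. If $\gamma=0$, then $W_j$ is a strictly decreasing function of the distance from $G_j(0)$ to the range of $J_j$. The $W_j$ are then independent and nonconstant, so the limit is random. If $\gamma=\infty$, rescaling $\xi$ gives $K_\theta+V_\theta(0)=c\rho(\theta)^{-\nu/\beta}I$. Hence

$$W_j=\big[2\pi\big(c\rho(\theta_j)^{-\nu/\beta}+\kappa^2\big)\big]^{-(N-d)/2}\big/\mathcal JF(\theta_j).$$

These weights give $\Pi_0$ exactly when all the $\rho(\theta_j)$ agree. ∎

### B.5 Proof of Theorem 4.1

**Step 1.** Let $\sigma_n\to0$. Pass to a subsequence on which each $\kappa_a=\lim\sigma_n/s_{an}$ exists. Define $\omega_{an}$ for each component as in Appendix B.3, with the same conventions when $\kappa_a=\infty$. Put $\Omega_n=\operatorname{diag}(\omega_{an})$ and $\bar\omega_n=\max_a\omega_{an}$. On a further subsequence,

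$$\Omega_n/\bar\omega_n\to A\ne0,\qquad\bar\omega_n/h_{an}\to\gamma_a\in[0,\infty].$$

The likelihood is a product of independent factors, each of which satisfies (6) after rescaling. We have $\omega_{an}\asymp\max(s_{an},\sigma_n)$ and $s_{an}\asymp n^{-\nu_a/(2\nu_a+d)}$. So every $\omega_{an}$ is bounded below by a fixed power of $\bar\omega_n$, and regions away from the roots are again negligible.

Near $\theta_j$, substitute $\vartheta_n(t)=F^{-1}(y+\Omega_nt)$. Then

$$(\vartheta_n(t)-\vartheta_n(t'))/\bar\omega_n\to J_j^{-1}A(t-t'),$$

which is nonzero for almost every $(t,t')$. Proposition 3.1 and Lemma B.1 give $I_n(gp)\xrightarrow d\sum_jg(\theta_j)p(\theta_j)W_j$, where

$$W_j=\frac1{|\det J_j|}\int\prod_{a=1}^dY_{ja}(t)\,dt,\qquad Y_{ja}(t)=\begin{cases}\phi_{\Sigma_{ja}}\big(t_a+G_{ja}(\gamma_aJ_j^{-1}At)\big),&\gamma_a<\infty,\\ \phi_{\Sigma_{ja}+V_{ja}(0)}(t_a),&\gamma_a=\infty.\end{cases}$$

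The subscripts $ja$ refer to component $a$ at $\theta_j$, and all the fields are independent.

**Step 2.** If $A_{aa}=0$, then $t_a$ appears in no field argument. Integrating over $t_a$ removes the factor $Y_{ja}$.

For each remaining index, either $\kappa_a=\infty$, so that $G_{ja}=0$, or $s_{an}\asymp\bar\omega_n$. The latter forces $\nu_a$ to be the minimal smoothness. If that minimum is not $1$, it also forces $\gamma_a\in\{0,\infty\}$. Every remaining factor is then a probability density in $t_a$ alone. So $W_j=1/|\det J_j|$, and Observation B.1 gives uniform consistency.

**Step 3.** Suppose the minimum is $1$, and take $\sigma_n=0$. The limits in Step 1 then exist along the full sequence. The remaining indices are those with $\nu_a=1$, and for these $A_{aa}>0$ and $0<\gamma_a<\infty$.

Shift each corresponding $G_{ja}$ by a $C_c^\infty$ function equal to $x\mapsto-(J_jx)_a/(\gamma_aA_{aa})$ on a large ball. This cancels the terms $t_a$ on any prescribed bounded set, and leaves there a positive stationary integrand in the remaining coordinates. Step 4 of Appendix B.3 now shows that the support of each $W_j$ contains a half-line, so the limiting mode probabilities have full support. Step 5 of Appendix B.3 applies unchanged to nested data. ∎
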